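# Almost Sure Comparison of Sample Average Approximation and Model Predictive Control for Selling Inventory

Claude

*Autonomous unpublished manuscript*

Keehan, Philpott and Anderson showed that, in a simple problem of selling inventory, model predictive control (MPC) can beat sample average approximation (SAA) by an unbounded expected amount at any fixed sample size $N\ge2$ as the discount factor tends to one. We study how much of this advantage survives along a single growing stream of samples. The limit in the discount factor is taken first. Prices are non-negative and atomless with finite mean, and the storage cost is strictly convex with zero marginal cost at zero inventory.

For marginal costs of order $x^{\gamma-1}$, $\gamma>1$, we prove a zero–one law. If $\int_0^\infty\mathbb P[\tilde p>r]^{1/\gamma}dr$ is finite, the out-of-sample value of SAA converges almost surely to the optimum. Otherwise its lower limit is almost surely $-\infty$. Finite variance is therefore not enough for quadratic costs.

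For general costs and prices with a finite moment of order $k>1$, the sample sizes at which MPC does at least as well as SAA almost surely have upper logarithmic density at most $1/k$. This bound is attained for every $k\ge2$. We also construct costs and arbitrarily light-tailed prices for which the value of SAA tends to $-\infty$ almost surely along a deterministic subsequence.

Keywords: sample average approximation, model predictive control, out-of-sample performance, strong consistency, optimal stopping

## 1 Introduction

A decision maker who has $N$ samples of an uncertain price can solve the dynamic program for their empirical distribution, which is *sample average approximation* (SAA). A cheaper option is to plan as though every future price will equal the sample mean, which is a simple form of *model predictive control* (MPC). MPC discards information, so one expects SAA to be better once $N$ is large.

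Keehan, Philpott and Anderson [9] compare the two methods for a merchant who sells inventory at random prices and pays to store the remainder. For exponential prices, quadratic storage cost and each fixed $N\ge2$, they show that the expected out-of-sample value of SAA is unbounded below as the discount factor $\beta$ approaches 1. They also remark that the SAA policy and its in-sample value converge as $N$ grows. Their later paper [10] extends the interpretation of MPC as a distributionally robust method and retains this example. These are the results closest to ours.

An infinite expected loss may be caused by samples that a given merchant will never see. The example therefore leaves open whether the *out-of-sample* value of the merchant's own policy converges. This suggests the question:

> As one stream of samples accumulates, how often can MPC be the better policy?

For a fixed discount factor the asymptotic theory of SAA is well developed, and includes central limit theorems for its optimal values and value functions [13, 4]. In static problems, rare observations can spoil the rate of its expected regret [15]. These results do not address our question. As in [9], we let $\beta\to1$ for each $N$, and a small error in a reservation price can then cause a very long wait.

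We give three answers, all under Assumption 1 below. First, for storage costs of power type, an integral test on the price tail decides whether MPC wins finitely or infinitely often. The exponential example of [9] is on the finite side, while some finite-variance distributions are on the infinite side. Second, for any storage cost, a finite price moment of order $k>1$ limits MPC to a proportion $1/k$ of the sample sizes on a logarithmic scale. This is best possible for $k\ge2$. Third, no bound on the tail that permits unbounded prices makes SAA consistent for all storage costs.

Section 2 derives formulas for the out-of-sample values, and Section 3 proves the integral test. Section 4 bounds the frequency with which MPC wins, and shows that it cannot win at all large sample sizes. Section 5 constructs the examples. Section 6 discusses what remains open.

## 2 The inventory problem

The merchant starts with inventory $x^0>0$. At stage $t$ they observe a price $\tilde p^t$ and retain $x^{t+1}\in[0,x^t]$, aiming to maximize
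$$\mathbb E\left[\sum_{t=0}^\infty\beta^t\big(\tilde p^t(x^t-x^{t+1})-C(x^{t+1})\big)\right].$$
Prices are independent with common distribution $P$. The following assumption applies throughout.

**Assumption 1.**

*(i) The distribution $P$ is supported on $[0,\infty)$, has no atoms, and has finite mean $\mu$.*

*(ii) The storage cost $C:[0,\infty)\to[0,\infty)$ is strictly convex with continuous derivative $c$, and $C(0)=c(0)=0$.*

The examples of [9] all satisfy this assumption. The condition $c(0)=0$ excludes, for instance, problems in which storage is so costly that selling at once is optimal.

For $r\in\mathbb R$ let
$$S(r)=\mathbb P[\tilde p>r],\qquad G(r)=\mathbb E[(\tilde p-r)_+],\qquad \Lambda(r)=\mathbb E[\tilde p\,\mathbf 1_{\tilde p>r}]=G(r)+rS(r).$$
These functions are continuous and non-increasing, and $G'=-S$. For $u\in(0,1]$ let $q(u)=\inf\{r\ge0:S(r)\le u\}$. Then $q$ is right-continuous and $S(q(u))=u$.

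Let $\tilde p_1,\tilde p_2,\ldots$ be independent samples from $P$, independent of the prices that the merchant will face. The first $N$ have mean $\bar p_N$ and give empirical versions $S_N$ and $G_N$ of $S$ and $G$. For $a>0$, define $r_*(a)$ and $r_N(a)$ as the unique solutions of
$$G(r_*(a))=a,\qquad G_N(r_N(a))=a.$$

By [9, equations (11) and (12)], at inventory $x$ and price $p$ the SAA policy retains
$$c^{-1}\Big(\min\big\{c(x),\ (\beta G_N(p)-(1-\beta)p)_+\big\}\Big).$$
The MPC policy is the same with $(\bar p_N-p)_+$ in place of $G_N(p)$.

It helps to regard the inventory as a stack of infinitesimal units. The unit at height $x$ costs $a=c(x)$ per stage to store. Let $\kappa$ be the image under $c$ of Lebesgue measure on $(0,x^0]$. When $S(r)>0$, put
$$w(r,a)=\frac{\Lambda(r)-a}{S(r)}=r+\frac{G(r)-a}{S(r)}.$$

**Proposition 1.** *Almost surely, for every $N$, the out-of-sample values of the SAA and MPC policies converge as $\beta\to1$ to*
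$$V_{\rm S}^N=C(x^0)+\int w(r_N(a),a)\,\kappa(da),\qquad V_{\rm M}^N=C(x^0)+\int w(\bar p_N-a,a)\,\kappa(da).$$

*Proof.* SAA sells the unit with cost $a$ at the first price above the root $r$ of $\beta G_N(r)-(1-\beta)r=a$. Conditioning on the first price shows, as in [9, Proposition 8], that this unit has value
$$\frac{\Lambda(r)-a(1-S(r))}{1-\beta(1-S(r))}.\tag{1}$$
The root is at most $\max_{i\le N}\tilde p_i$, so the denominator is at least $S(\max_{i\le N}\tilde p_i)$, which is almost surely positive. As $\beta\to1$ the root tends to $r_N(a)$, and (1) tends to $a+w(r_N(a),a)$. Apply dominated convergence and note that $\int a\,\kappa(da)=C(x^0)$. The argument for MPC is identical. □

Convexity of $G$ gives $w(r,a)\le r_*(a)$, with equality at $r=r_*(a)$. This is the classical solution of the house-selling problem [5]. The optimal value over reservation-price policies is thus
$$V_*=C(x^0)+\int r_*(a)\,\kappa(da),$$
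which may be $+\infty$. We study the random set
$$\mathcal W=\{N:V_{\rm M}^N\ge V_{\rm S}^N\}.$$

**Lemma 2.** *Almost surely, $G_N\to G$ uniformly, $r_N\to r_*$ pointwise, and for every $\epsilon>0$*
$$\int_{a\ge\epsilon}w(r_N(a),a)\,\kappa(da)\to\int_{a\ge\epsilon}r_*(a)\,\kappa(da).$$
*Moreover, $V_{\rm M}^N$ converges almost surely to a finite constant $V_{\rm M}<V_*$.*

*Proof.* The strong law gives $G_N\to G$ at rational points. The functions are continuous, monotone and vanish at infinity, so convergence is uniform on $[0,\infty)$. On $(-\infty,0]$ their difference is $\bar p_N-\mu$. The monotone inverses then converge uniformly on compact subsets of $(0,\infty)$, and continuity of $w$ gives the displayed limit.

Since $S(\mu)>0$, continuity also gives
$$V_{\rm M}^N\to V_{\rm M}=C(x^0)+\int w(\mu-a,a)\,\kappa(da).$$
As $a\to0$, the integrand tends to $\mathbb E[\tilde p\mid\tilde p>\mu]$. Meanwhile $r_*(a)$ tends to the upper end of the support, which is strictly larger because $P$ has no atoms. Every interval $(0,\epsilon)$ has positive $\kappa$-measure, so $V_{\rm M}<V_*$. □

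In particular, the limiting SAA policy always converges uniformly as $N\to\infty$. Any failure must come from the units that are cheapest to store.

## 3 Out-of-sample convergence

### 3.1 A sufficient condition

**Theorem 3.** *Under Assumption 1, if*
$$\int_0^\infty C^{-1}(S(r))\,dr<\infty,\tag{2}$$
*then $V_*<\infty$ and $V_{\rm S}^N\to V_*$ almost surely. Consequently $\mathcal W$ is almost surely finite.*

*Proof.* Where $S(r)>0$, let $h(r)=C^{-1}(S(r))/S(r)$. This is non-decreasing because $C^{-1}$ is concave. The inequality $c(x)\ge C(x)/x$, applied at $x=C^{-1}(S(r))$, shows that
$$a\,h(r)<1\quad\Longrightarrow\quad\kappa((0,a])\le C^{-1}(S(r)).\tag{3}$$

If prices are bounded, $V_*$ is finite. Otherwise $G(r)h(r)\le\int_r^\infty C^{-1}(S)<1$ for large $r$. Then (3) gives
$$\kappa\{a:r_*(a)>r\}=\kappa((0,G(r)))\le C^{-1}(S(r)),$$
and integrating over $r$ shows that $V_*<\infty$.

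Fix $\delta\in(0,\frac12)$. Choose $T\ge0$ with $S(T)>0$ and $\int_T^\infty C^{-1}(S)<\delta$, and take any $\epsilon\in(0,G(T))$. Almost surely $r_N(\epsilon)>T$ for large $N$. The substitution $a=G_N(r)$ then gives
$$\int_0^\epsilon h(r_N(a))\,da\le\int_T^\infty h(r)S_N(r)\,dr=\frac1N\sum_{i=1}^N\mathbf 1_{\tilde p_i>T}\int_T^{\tilde p_i}h(r)\,dr.$$
The right-hand side converges almost surely to $\int_T^\infty C^{-1}(S)$, so the left-hand side is eventually below $\delta$. For such $N$, monotonicity gives $a\,h(r_N(a))<\frac12$ for all $a\le\epsilon$.

Let $a_i=2^{-i}\epsilon$. We may apply (3) with $a=a_i$ and $r=r_N(a_{i+1})$, obtaining
$$\int_{(a_{i+1},a_i]}\frac{a\,\kappa(da)}{S(r_N(a))}\le a_i\,h(r_N(a_{i+1}))\le4\int_{a_{i+2}}^{a_{i+1}}h(r_N(a))\,da.$$
These terms sum to at most $4\delta$. Since $w(r,a)\ge-a/S(r)$, Lemma 2 yields
$$\liminf_NV_{\rm S}^N\ge C(x^0)+\int_{a\ge\epsilon}r_*(a)\,\kappa(da)-4\delta.$$
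Let $\epsilon\to0$ and then $\delta\to0$, and recall that $V_{\rm S}^N\le V_*$. The last assertion follows from $V_{\rm M}<V_*$. □

### 3.2 Necessity for costs of power type

We need a variant of the Abel–Dini theorem on divergent series.

**Lemma 4.** *Let $\theta\in(0,1)$, and let $b_j>0$ satisfy $\sum_{j\ge0}b_j=\infty$ and $\sum_{j\ge0}b_j\theta^j<\infty$. Put $Z_j=\sum_{i\ge0}b_i\theta^{(i-j)_+}$. Then $Z_j\to\infty$, $\theta^jZ_j\to0$, and $\sum_jb_j/Z_j=\infty$.*

*Proof.* The two limits follow from monotone and dominated convergence. Write $\eta_j=b_j/Z_j$ and suppose that $\sum\eta_j<\infty$. We have $Z_j\le Z_{j+1}\le Z_j/\theta$ and
$$\frac{Z_{j+1}}{Z_j}-1=(\theta^{-1}-1)\sum_{i>j}\eta_i\,\theta^{i-j}\frac{Z_i}{Z_j}.\tag{4}$$
The sum in (4) is at most $\sum_{i>j}\eta_i$, so $Z_{j+1}/Z_j\to1$. Hence $Z_i/Z_j\le\theta^{-(i-j)/2}$ for all $i>j$ once $j$ is large. Substituting this bound shows that (4) is summable over $j$. But then $Z_j$ is bounded, a contradiction. □

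**Theorem 5.** *Under Assumption 1, suppose that for some $\gamma>1$ the ratio $c(x)/x^{\gamma-1}$ is bounded away from $0$ and $\infty$ on $(0,x^0]$. If*
$$\int_0^\infty S(r)^{1/\gamma}\,dr=\infty,$$
*then almost surely, for every $M$,*
$$\limsup_{n\to\infty}\frac1n\,\#\{N\le n:V_{\rm S}^N\le-M\}=1.$$
*In particular, $\liminf_NV_{\rm S}^N=-\infty$ and $\mathcal W$ has upper natural density 1.*

*Proof.* We first show that one large, early sample makes the value very negative. We then show that such samples keep arriving.

Let $\rho=\gamma/(\gamma-1)$ and $\theta=2^{-1/\rho}$. Below, $K$ denotes positive constants that do not depend on $j$ or $N$. The hypothesis on $c$ gives
$$\kappa((0,a])\le Ka^{\rho-1}\quad(a>0),\qquad\int_{(0,a]}a'\,\kappa(da')\ge a^\rho/K\quad(0<a\le c(x^0)).$$
Put $z_j=q(2^{-j})$, $d_j=z_{j+1}-z_j$ and $b_j=2^{-j/\gamma}d_j$. Then $\sum b_j\ge\int_0^\infty S^{1/\gamma}=\infty$ and $\sum b_j\theta^j=\sum2^{-j}d_j\le2\mu$, so Lemma 4 applies. Also
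$$2^{-i-1}d_i\le G(z_i)\le\sum_{l\ge i}b_l\theta^l.\tag{5}$$

Suppose that the largest of the first $N$ samples lies in $(z_{j+1},z_{j+2}]$. Split the value of each unit as
$$w(r_N(a),a)=w(r_N(a),a/2)-\frac{a}{2S(r_N(a))}.\tag{6}$$
The first term is at most $r_*(a/2)$. Since $r_N(a)<z_{j+2}$, it is also at most
$$\bar r=\mathbb E[\tilde p\mid\tilde p>z_{j+2}]=z_{j+2}+2^{j+2}G(z_{j+2}).$$
Its $\kappa$-integral is therefore bounded by
$$\int_0^{\bar r}\kappa((0,2G(r)])\,dr\le K\sum_{i\le j+2}2^iG(z_i)^\rho\le K\Big(\sum_{i\le j}\theta^{-i}G(z_i)\Big)^\rho\le KZ_j^\rho.$$
The first inequality splits the integral at the points $z_i$ and uses the lower bound in (5). The second uses monotonicity of $G$ and $\rho>1$. The third uses the upper bound in (5) and sums a geometric series.

For the second term in (6), note that $G_N(z_j)\ge d_j/N$. Thus $S(r_N(a))\le2^{-j}$ whenever $a\le d_j/N$. Since $2^j=\theta^{-j\rho}$ and $\theta^{-j}d_j=2^jb_j$, we obtain
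$$V_{\rm S}^N\le C(x^0)+KZ_j^\rho-\frac1K\min\Big\{\frac{2^jb_j}{N},\ \theta^{-j}c(x^0)\Big\}^\rho.$$
As $\theta^jZ_j\to0$, there is a constant $A\ge1$ such that, for all large $j$,
$$\max_{i\le N}\tilde p_i\in(z_{j+1},z_{j+2}]\ \text{ and }\ N\le n_j:=\frac{2^jb_j}{AZ_j}\quad\Longrightarrow\quad V_{\rm S}^N\le C(x^0)-Z_j^\rho.\tag{7}$$

Now fix $\epsilon\in(0,1)$, and put $m_j=\lfloor\epsilon n_j\rfloor$ and $\alpha_j=m_j2^{-j-2}$. Lemma 4 gives $\sum\alpha_j=\infty$. Let $E_j$ be the event that exactly one of the first $\lfloor n_j\rfloor$ samples exceeds $z_{j+1}$, that its index is at most $m_j$, and that its value is at most $z_{j+2}$. Since $n_j\le2^j$,
$$\mathbb P[E_j]\ge\alpha_j(1-n_j2^{-j-1})\ge\alpha_j/2.$$
For $i\ne j$, the events $E_i$ and $E_j$ require distinct samples in two disjoint intervals. A union bound over the two indices gives
$$\mathbb P[E_i\cap E_j]\le\alpha_i\alpha_j\le4\,\mathbb P[E_i]\,\mathbb P[E_j].$$
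By the Kochen–Stone lemma [11], this inequality and $\sum\mathbb P[E_j]=\infty$ imply that infinitely many $E_j$ occur with probability at least $\frac14$.

When they do, $m_j\to\infty$ along those $j$, again because they use distinct samples. On $E_j$, with $j$ large, (7) applies to every $N\in[m_j,n_j]$. So with probability at least $\frac14$, each set $\{N:V_{\rm S}^N\le-M\}$ has upper density at least $1-\epsilon$. This event is unchanged by finite permutations of the samples, and so has probability 1 by the Hewitt–Savage law. Let $\epsilon\to0$. The assertion about $\mathcal W$ follows from Lemma 2. □

For these costs $C^{-1}(u)$ is of order $u^{1/\gamma}$ near zero, so Theorems 3 and 5 together cover every price distribution satisfying Assumption 1. For quadratic cost the test is $\int_0^\infty\sqrt S<\infty$. The same integral is known to govern the central limit theorem for empirical distribution functions in $L^1$ [2].

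## 4 Comparing the policies

Theorem 5 shows that upper natural density places no limit on how often MPC wins, since one bad sample can do damage for a long time. We therefore use the *upper logarithmic density*
$$\overline d(\mathcal W)=\limsup_{n\to\infty}\frac1{\log n}\sum_{N\in\mathcal W,\ N\le n}\frac1N,$$
which is called the *logarithmic density* when the limit exists.

Fix $\eta\in(0,1)$, put $\tau_0=q(\eta)>0$, and define the event
$$B_N=\{G_N(\tau)>\Lambda(\tau)\text{ for some }\tau\ge\tau_0\}.$$
This event does not involve the storage cost.

**Lemma 6.** *Almost surely, $B_N$ occurs for all sufficiently large $N\in\mathcal W$.*

*Proof.* Choose $\epsilon\in(0,G(\tau_0))$ with $C(x^0)+\int_{a\ge\epsilon}r_*\,d\kappa>V_{\rm M}$. For large $N$ we have $r_N(a)>\tau_0$ for all $a<\epsilon$. If $B_N$ fails, then $a=G_N(r_N(a))\le\Lambda(r_N(a))$ for these $a$, so $w(r_N(a),a)\ge0$. Lemma 2 now gives $V_{\rm S}^N>V_{\rm M}^N$ for all large $N$ at which $B_N$ fails. □

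The next lemma combines the standard argument of almost sure limit theory [3] with the correlation bound of [7].

**Lemma 7.** *If each event $A_N$ depends symmetrically on $\tilde p_1,\ldots,\tilde p_N$, then almost surely*
$$\frac1{\log n}\sum_{N\le n}\frac{\mathbf 1_{A_N}-\mathbb P[A_N]}N\to0.$$

*Proof.* The Hoeffding decomposition writes $\mathbf 1_{A_N}-\mathbb P[A_N]$ as a sum of orthogonal terms indexed by the non-empty subsets of $\{1,\ldots,N\}$. By symmetry, the variance of a term depends only on the size $l$ of its subset. Conditioning on the first $M\le N$ samples keeps a fraction $\binom Ml/\binom Nl\le M/N$ of the terms of size $l$. Hence $|\mathrm{Cov}(\mathbf 1_{A_M},\mathbf 1_{A_N})|\le\sqrt{M/N}$, and the sum in the statement has variance $O(\log n)$.

Chebyshev's inequality and the Borel–Cantelli lemma give convergence along $n=\lfloor e^{j^2}\rfloor$. Between consecutive such values the sum changes by $O(j)=o(\log n)$. □

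To estimate $\mathbb P[B_N]$, let the samples arrive at the times $\tilde T_1<\tilde T_2<\cdots$ of an independent Poisson process of rate 1, and put
$$X_s(\tau)=\sum_{i:\,\tilde T_i\le s}(\tilde p_i-\tau)_+.$$
The following identity is classical.

**Lemma 8.** *If $a>G(\tau)$, then*
$$\int_0^\infty\mathbb P[X_s(\tau)>as]\,\frac{ds}s=\log\frac a{a-G(\tau)}.$$

*Proof.* Let $R_n=\sum_{i\le n}(\tilde p_i-\tau)_+-a\tilde T_n$, a random walk. Condition on the number of arrivals by time $s$. Since $e^{-s}s^{n-1}/n!$ is $1/n$ times the density of $\tilde T_n$, the integral equals $\sum_{n\ge1}\mathbb P[R_n>0]/n$. By the Sparre Andersen–Spitzer identity [8, Section XII.7], this sum is $-\log\mathbb P[R_n\le0\text{ for all }n]$. The last event says that $X_s(\tau)\le as$ for all $s$. By the ballot theorem [14], it has probability $1-G(\tau)/a$. □

**Theorem 9.** *Under Assumption 1, if $\mathbb E[\tilde p^k]<\infty$ for a real number $k>1$, then $\overline d(\mathcal W)\le1/k$ almost surely.*

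*Proof.* Take $n>1/\eta$ and put $\tau^*=q(1/n)$. Let $f(s)$ be the probability that $X_s(\tau)>s\Lambda(\tau)$ for some $\tau\in[\tau_0,\tau^*]$. The main step is to show that
$$\int_0^\infty f(s)\,\frac{ds}s\le\log\frac{\Lambda(\tau^*)}{\tau_0\,S(\tau^*)}.\tag{8}$$

Take a partition $\tau_0<\tau_1<\cdots<\tau_m=\tau^*$, and write $\Lambda_i=\Lambda(\tau_i)$. We have $\Lambda_i-G(\tau_i)=\tau_iS(\tau_i)\ge\tau_0/n$. So $\Lambda_{i+1}>G(\tau_i)$ for every $i<m$ if the partition is fine enough. For fixed $s$ define
$$H_i=\{X_s(\tau_i)>s\Lambda_i\},\qquad H_i'=\{X_s(\tau_i)>s\Lambda_{i+1}\}.$$
By monotonicity, $H_i'$ occurs whenever $X_s(\tau)>s\Lambda(\tau)$ for some $\tau\in[\tau_i,\tau_{i+1}]$. In particular it contains both $H_i$ and $H_{i+1}$. If $i\ge1$ is the first index for which $H_i'$ occurs, then $H_i$ must fail. Consequently
$$f(s)\le\mathbb P[H_0]+\sum_{i<m}\big(\mathbb P[H_i']-\mathbb P[H_i]\big).$$
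Integrate each term using Lemma 8. The logarithms of the $\Lambda_i$ telescope, leaving
$$\int_0^\infty f(s)\,\frac{ds}s\le\log\frac{\Lambda(\tau^*)}{\tau_0S(\tau_0)}-\sum_{i<m}\log\Big(1-\frac{\Lambda_i-\Lambda_{i+1}}{\tau_iS(\tau_i)}\Big).$$
As the mesh tends to zero, the last term, including its minus sign, tends to
$$\int_{\tau_0}^{\tau^*}\frac{-d\Lambda(\tau)}{\tau S(\tau)}=\int_{\tau_0}^{\tau^*}\frac{P(d\tau)}{S(\tau)}=\log\frac{S(\tau_0)}{S(\tau^*)}.$$
This proves (8). Hölder's inequality gives $\Lambda(\tau^*)/S(\tau^*)\le(n\,\mathbb E[\tilde p^k])^{1/k}$, so the right-hand side of (8) is at most $\frac1k\log n+O(1)$.

We now return to fixed sample sizes. Only samples above $\tau_0$ matter for $B_N$, and their number is $\mathrm{Binomial}(N,\eta)$. This law is within total variation distance $\eta$ of $\mathrm{Poisson}(N\eta)$ [1], and hence within $2\eta$ of $\mathrm{Poisson}(s\eta)$ for $s\in[N-1,N]$. Given their number, these samples have the same law in both models. In the Poisson model, a sample above $\tau^*$ arrives by time $s$ with probability at most $s/n$. Since $s\Lambda\le N\Lambda$, it follows that
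$$\mathbb P[B_N]\le f(s)+s/n+2\eta,\qquad s\in[N-1,N].$$
Integrating against $ds/s$ over $[1,n]$ gives
$$\sum_{N=2}^n\frac{\mathbb P[B_N]}N\le\Big(\frac1k+2\eta\Big)\log n+O(1).$$
Lemmas 6 and 7 show that $\overline d(\mathcal W)\le1/k+2\eta$ almost surely. Let $\eta\to0$ along a sequence. □

If all moments are finite, then $\mathcal W$ has logarithmic density zero whatever the storage cost. With only a finite mean, we can still rule out a permanent advantage for MPC.

**Proposition 10.** *Under Assumption 1, almost surely $V_{\rm S}^N>V_{\rm M}^N$ for infinitely many $N$.*

*Proof.* By Theorem 9 we may suppose that $\mathbb E[\tilde p^k]=\infty$ for every $k>1$. Let $Q(u)=\int_0^uq=\Lambda(q(u))$, and fix $\delta\in(0,\frac14]$. The ratio $Q(u)/u^\delta$ is unbounded as $u\to0$. Otherwise $q(u)\le Q(u)/u=O(u^{\delta-1})$, which would give a finite moment of order above 1. So there are arbitrarily small $v$ with
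$$\int_v^uq\le Q(v)\big((u/v)^\delta-1\big)\qquad\text{for all }u\in[v,1].$$
Letting $u\downarrow v$ shows that $z=q(v)$ satisfies $vz\le\delta Q(v)$. Hence $G(z)\ge\frac34Q(v)$. Integrating by parts against the decreasing weight $u^{-1/2}$ gives
$$\int_0^z\sqrt{S(r)}\,dr=z\sqrt v+\int_v^1\frac{q(u)}{2\sqrt u}\,du\le\Big(\delta+\frac\delta{1-2\delta}\Big)\frac{Q(v)}{\sqrt v}\le\frac{4\delta\,G(z)}{\sqrt v}.$$

Suppose that none of the first $N$ samples exceeds $z$ and that $B_N$ occurs. Then for some $\tau\in[\tau_0,z)$,
$$\int_\tau^zS_N>\Lambda(\tau)\ge\int_\tau^zS+G(z),$$
so $\int_0^z|S_N-S|>G(z)$. Since $\mathbb E|S_N-S|\le\sqrt{S/N}$, Markov's inequality yields
$$\mathbb P[B_N]\le Nv+\frac{4\delta}{\sqrt{Nv}}.$$
For $v\le\delta$ and $N=\lceil\delta/v\rceil$, this is at most $2\delta+4\sqrt\delta$. Thus $\liminf_N\mathbb P[B_N]=0$, and almost surely $B_N$ fails infinitely often. Lemma 6 completes the proof. □

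## 5 Examples

### 5.1 Quadratic storage cost

Take $C(x)=\frac12x^2$ and $x^0=1$, as in [9]. The triangular, exponential and log-normal prices studied there all satisfy (2). For each of them, MPC almost surely wins only finitely often. The next example behaves differently.

**Proposition 11.** *Let $C(x)=\frac12x^2$, $x^0=1$, and $S(r)=(1+r)^{-2}(\log(e+r))^{-2}$ for $r\ge0$. Then the price variance and $V_*$ are finite. The in-sample SAA value $\frac12+\int_0^1r_N(a)\,da$ converges to $V_*$ almost surely, and $V_{\rm S}^N\to V_*$ in probability. Nevertheless $\liminf_NV_{\rm S}^N=-\infty$ almost surely.*

*Proof.* We have $\int_0^\infty rS(r)\,dr<\infty$ and $\int_0^\infty\sqrt{S(r)}\,dr=\infty$. So the variance is finite, and Theorem 5 gives the last claim. Almost surely,
$$\int_0^\infty(r_N(a))_+\,da=\frac1{2N}\sum_{i\le N}\tilde p_i^2\to\frac12\mathbb E[\tilde p^2]=\int_0^\infty(r_*(a))_+\,da.\tag{9}$$
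Thus $V_*<\infty$. Scheffé's lemma and the bound $r_N(a)\ge-a$ give convergence of the in-sample value.

For $\lambda>1$, Daniels' theorem [6] states that $S_N\le\lambda S$ everywhere with probability $1-1/\lambda$. On that event $r_N(a)\le r_*(a/\lambda)$, and so
$$\int_0^\epsilon w(r_N(a),a)\,da\ge-\int_0^\epsilon\frac{a\,da}{S(r_*(a/\lambda))}=-\lambda^2\int_{r_*(\epsilon/\lambda)}^\infty G(r)\,dr.$$
The right-hand side tends to zero with $\epsilon$. As $\lambda$ is arbitrary, Lemma 2 and $V_{\rm S}^N\le V_*$ give convergence in probability. □

### 5.2 Clustered price distributions

The remaining examples use widely separated clusters of prices. We choose the storage cost so that, for some units, waiting for a given cluster is slightly unprofitable. An ordinary fluctuation in the number of samples from that cluster then persuades SAA to wait.

Let $L_0=1$ and $L_j\ge3L_{j-1}$. Let $P$ spread mass $\pi_j>0$ uniformly over $[L_j,L_j+1]$ for each $j\ge0$, where $\sum\pi_j=1$. Write $\nu_j(N)$ for the number of the first $N$ samples in this interval. For $j\ge1$ put
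$$\delta_j=\frac{j^3L_{j-1}}{L_j}+\sum_{i>j}\frac{\pi_iL_i}{\pi_jL_j},\qquad F_j(N)=\{\nu_j(N)\ge(1+9\delta_j)N\pi_j\}.$$

**Lemma 12.** *Suppose that $\mathbb E[\tilde p^2]<\infty$ and $\delta_j\to0$. There are an initial inventory, a storage cost satisfying Assumption 1, and a constant $U<\infty$ such that $V_*\le U$ and, for all large $j$ and all $N$,*
$$V_{\rm S}^N\le U-j\quad\text{on }F_j(N).$$

*Proof.* For $j\ge1$ let
$$\tau_j=L_{j-1}+1,\qquad e_j=j^3\tau_jS(\tau_j),\qquad I_j=[\Lambda(\tau_j)+e_j,\ \Lambda(\tau_j)+2e_j].$$
Since $e_j\le j^3\mathbb E[\tilde p^2]/\tau_j$, all the $I_j$ lie in some bounded interval $(0,\bar a]$. Let $\kappa$ be Lebesgue measure on $(0,\bar a]$ plus, for each $j$, a mass $1/(j^2\tau_j)$ spread uniformly over $I_j$. Let $x^0$ be its total mass. The distribution function of $\kappa$ is a continuous increasing bijection from $[0,\bar a]$ to $[0,x^0]$. Take $c$ to be its inverse, continued with slope 1, and put $C(x)=\int_0^xc$.

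On $I_j$ we have $a>G(\tau_j)$, so $r_*(a)\le\tau_j$. Using the last identity in (9),
$$V_*\le U:=C(x^0)+\int(r_*)_+\,d\kappa\le C(x^0)+\tfrac12\mathbb E[\tilde p^2]+\sum_{j\ge1}j^{-2}<\infty.$$

Suppose that $G_N(\tau_j)\ge\Lambda(\tau_j)+2e_j$. For $a\in I_j$ we then have $r_N(a)\ge\tau_j$, and hence
$$w(r_N(a),a)\le-e_j/S(\tau_j)=-j^3\tau_j.$$
The $j$th added mass contributes at most $-j$, so $V_{\rm S}^N\le U-j$.

It remains to check the supposition on $F_j(N)$. The definition of $\delta_j$, together with $\tau_j\le2L_{j-1}$ and $S(\tau_j)\le\Lambda(\tau_j)/L_j$, gives
$$2e_j\le4\delta_j\Lambda(\tau_j),\qquad\Lambda(\tau_j)\le(1+2\delta_j)\pi_jL_j,\qquad G_N(\tau_j)\ge(1-2\delta_j)L_j\frac{\nu_j(N)}N.$$
These suffice, because $(1+9\delta)(1-2\delta)\ge(1+4\delta)(1+2\delta)$ for small $\delta>0$. □

By the Berry–Esseen theorem for the binomial distribution, for all large $j$,
$$\Big|\mathbb P[F_j(N)]-\frac12\Big|\le K\Big(\delta_j\sqrt{N\pi_j}+\frac1{\sqrt{N\pi_j}}\Big),\tag{10}$$
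where $K$ is an absolute constant. We can now show that Theorem 9 is sharp.

**Theorem 13.** *For each real $k\ge2$ there is an instance satisfying Assumption 1, with $\mathbb E[\tilde p^k]<\infty$ and $V_*<\infty$, in which $\mathcal W$ almost surely has logarithmic density exactly $1/k$. Moreover, almost surely $V_{\rm S}^N\to-\infty$ along a set of logarithmic density $1/k$.*

*Proof.* Take $L_j=3^{j^2}$ and $\pi_j=j^{-2}L_j^{-k}$ for $j\ge1$, with the remaining mass on cluster 0. Then $\mathbb E[\tilde p^k]<\infty$ and $\delta_j=O(j^39^{-j})$. Use the cost from Lemma 12, and let
$$J_j=\{N:\ j\le N\pi_j\le81^jj^{-7}\}.$$
By (10), $\mathbb P[F_j(N)]=\frac12+O(j^{-1/2})$ uniformly over $N\in J_j$. Membership of $J_j$ means that
$$kj^2+3\log_3j\le\log_3N\le kj^2+4j-5\log_3j.$$
These ranges are disjoint because $k\ge2$. The first $m$ have total length $2m^2+o(m^2)$, and the $m$th is located at $km^2+o(m^2)$. Their union therefore has logarithmic density $2/k$.

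Apply Lemma 7 with $A_N=F_j(N)$ for $N\in J_j$, and with $A_N$ empty otherwise. Almost surely, $A_N$ occurs on a set of logarithmic density $1/k$. Along that set $V_{\rm S}^N\to-\infty$ by Lemma 12, so all but finitely many of its members belong to $\mathcal W$. Theorem 9 supplies the matching upper bound. □

### 5.3 Light-tailed price distributions

In Theorem 13, each sample size offers one chance of failure, with probability about one half. We now arrange for many such chances at the same sample size.

**Theorem 14.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be any non-decreasing function. There are an instance satisfying Assumption 1, with $\mathbb E[\varphi(\tilde p)]<\infty$ and $V_*<\infty$, and deterministic sample sizes $N_1<N_2<\cdots$, such that almost surely*
$$V_{\rm S}^{N_n}\to-\infty\qquad\text{and}\qquad V_{\rm M}^{N_n}\to V_{\rm M}\in\mathbb R.$$

*Proof.* We may assume that $\varphi(r)\ge r^2$. Divide the positive integers into consecutive blocks, where block $n$ has $n$ members. For the last index of block $n$ put $u_j=3^n$, and for its other indices put $u_j=u_{j+1}^6$. Let $L_j=u_jL_{j-1}$.

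Starting from $N_0=1$, choose integers $N_n>N_{n-1}$ so large that the masses $\pi_j=u_j/N_n$ in block $n$ satisfy
$$\sum_{j\in\text{block }n}\pi_j\,\varphi(L_j+1)\le\frac{2^{-n-1}}{N_{n-1}}.$$
These masses total at most $\frac12$, and we put the remainder on cluster 0. Then $\mathbb E[\varphi(\tilde p)]<\infty$.

Let $j$ lie in block $n$, so that $j\le n^2$. The later blocks have $\sum\pi_iL_i\le1/N_n$, and so contribute at most $1/u_j$ to $\delta_j$. For $i>j$ in block $n$,
$$\frac{\pi_iL_i}{\pi_jL_j}=\frac{u_i\,(u_{j+1}\cdots u_i)}{u_j}\le u_j^{1/6+1/5-1}=u_j^{-19/30}.$$
Since $N_n\pi_j=u_j\ge3^n$, we obtain
$$\delta_j\sqrt{N_n\pi_j}\le(n^6+1)3^{-n/2}+n\,3^{-2n/15}\to0.$$
Hence Lemma 12 applies. By (10), once $n$ is large, $\mathbb P[F_j(N_n)]\ge\frac13$ for every $j$ in block $n$.

Mallows' inequality [12] states that multinomial counts satisfy $\mathbb P[\nu_j\le l_j\text{ for all }j]\le\prod_j\mathbb P[\nu_j\le l_j]$ for any thresholds $l_j$. So the probability that none of the $n$ events $F_j(N_n)$ occurs is at most $(2/3)^n$. By the Borel–Cantelli lemma and Lemma 12, almost surely
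$$V_{\rm S}^{N_n}\le U-n(n-1)/2$$
for all large $n$. The limit for MPC is given by Lemma 2. □

For example, $\varphi(r)=e^{r^2}$ gives sub-Gaussian prices. Proposition 10 shows that the subsequence in Theorem 14 cannot be replaced by the full sequence in any instance satisfying Assumption 1.

## 6 Discussion

The unbounded expected loss found in [9] has an almost sure counterpart, although not for exponential prices with quadratic cost. For costs of power type, the failure is caused by single large observations, and the integral test (2) determines exactly when it occurs. For general convex costs, ordinary sampling fluctuations can be enough, however light the tail. Convergence of the policy does not reveal either failure, and Proposition 11 shows that convergence of the in-sample value need not do so.

The order of limits matters. For fixed $\beta<1$ the unit values (1) are uniformly bounded, so dominated convergence makes SAA consistent. Our results describe a merchant whose horizon is long relative to the available data. A strict inequality between $V_{\rm S}^N$ and $V_{\rm M}^N$ carries over to all $\beta$ sufficiently close to 1, but how close depends on the samples.

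Two questions are not settled here. We have proved necessity of (2) only for costs of power type, and the costs in Theorems 13 and 14 are tailored to the price distribution. Also, for $1<k<2$, Theorems 9 and 13 place the best density bound between $1/2$ and $1/k$. We do not know whether MPC can ever win on a set of upper logarithmic density greater than one half.

## References

[1] A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95(3):473–480, 1984.

[2] E. del Barrio, E. Giné, and C. Matrán. Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Annals of Probability*, 27(2):1009–1071, 1999.

[3] I. Berkes and E. Csáki. A universal result in almost sure central limit theory. *Stochastic Processes and their Applications*, 94(1):105–134, 2001.

[4] X. Chen, E. S. Isik, and J. Milz. Asymptotic analysis of empirical dynamic programming in infinite-horizon stochastic optimal control. arXiv:2607.21520, 2026.

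[5] Y. S. Chow, H. Robbins, and D. Siegmund. *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin, Boston, 1971.

[6] H. E. Daniels. The statistical theory of the strength of bundles of threads. I. *Proceedings of the Royal Society of London A*, 183:405–435, 1945.

[7] A. Dembo, A. Kagan, and L. A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 7(2):343–350, 2001.

[8] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, New York, 2nd edition, 1971.

[9] D. S. T. Keehan, A. B. Philpott, and E. J. Anderson. Sample average approximation and model predictive control for multistage stochastic optimization. Preprint.

[10] D. S. T. Keehan, A. B. Philpott, and E. J. Anderson. On the out-of-sample performance of stochastic dynamic programming and model predictive control. arXiv:2506.23097, 2025.

[11] S. Kochen and C. Stone. A note on the Borel–Cantelli lemma. *Illinois Journal of Mathematics*, 8(2):248–251, 1964.

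[12] C. L. Mallows. An inequality involving multinomial probabilities. *Biometrika*, 55(2):422–424, 1968.

[13] A. Shapiro and Y. Cheng. Central limit theorem and sample complexity of stationary stochastic programs. *Operations Research Letters*, 49(5):676–681, 2021.

[14] L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, New York, 1967.

[15] H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.
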